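# Reproducing Exhaustive Evaluation from a Vanishing Fraction of the Benchmark

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic evaluation aims to reach the verdict of a full benchmark without scoring every model on every item. Its known guarantees depend on the gaps between models and promise no saving when the models are close. We determine the budget needed without any gap assumption. For $K$ models and i.i.d. items, the winner of exhaustive evaluation can be recovered with probability $1-\delta$ from an expected fraction
$$(1+o(1))\,\frac{\ln(1/\delta)}{\ln(K/\delta)}$$
of the scores, and no policy can guarantee less. This holds for every unknown joint distribution of bounded scores in which no two models are near-duplicates. We extend the result to every rank and to weighted Kendall's $\tau$. With weights $1/\mathrm{rank}^2$ and a fraction $\beta$ of the scores, the optimal ranking error is $K^{-\min\{\beta/(1-\beta),\,2\}+o(1)}$.

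## 1 Introduction

Scoring $K$ models on $N$ items takes $KN$ evaluations. Zouhar et al. (2026) ask how to choose a subset of them that gives the same result, with most weight on the top of the ranking. Their simulations show that adaptive allocation helps, and they prove a sampling rule optimal for a variance proxy under independent Gaussian estimates. The organizer of a campaign is still left with a basic question: what share of the evaluations is enough, before anything is known about the models?

One might expect that nearly all of them are needed, since models can be equally good and correlated in arbitrary ways. We show that the random choice of the benchmark's items prevents this. On a random benchmark, most models finish far behind the leader, once distance is measured against the part of their noise that other models cannot predict. Our contributions are:

- a lower bound on the budget of any policy that reproduces the top $k$ models (Section 3.3),
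- an inequality showing that, under any dependence, most models trail the top $k$ by about $\sqrt{2\ln(K/k)}$ residual standard deviations or more (Section 3.4),
- a policy that matches the lower bound, including its constant, without knowing the score distribution (Section 4.1),
- one policy with the optimal error exponent at all ranks, which gives the optimal rate for top-weighted Kendall's $\tau$ (Section 4.2).

Independent, equally good models are thus asymptotically the hardest case. In the language of learning theory, exact empirical risk minimization over a finite class without near-duplicates takes $O(KN/\ln K)$ loss evaluations at fixed confidence.

## 2 Related Work

Discarding weak models before the test set is exhausted goes back to racing (Maron and Moore, 1993).

**Finite benchmarks.** Bagaria et al. (2021) find the exact top $k$ at a cost of order $\min\{N,\ \sigma_m^2\Delta_m^{-2}\ln(KN/\delta)\}$ for a model with gap $\Delta_m$ and noise level $\sigma_m$. Liu et al. (2019) find a model whose average is within $\eta$ of the best using $O(K\sqrt{N\ln(1/\delta)}/\eta)$ evaluations. This is $o(KN)$ only when $\eta\gg N^{-1/2}$. Tolochinsky et al. (2026) combine valid identification on a finite benchmark with low-rank predictions. We know of no earlier $o(KN)$ bound for the exact winner that allows arbitrary means and correlations.

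**Correlated models.** Saad et al. (2023) replace marginal variances by variances of paired differences, and also compare an arm with convex combinations of the others. Kuang and Xia (2026) bet on weighted contrasts of scores from shared items. Both target the population means, and their cost guarantees require a positive gap.

**Tools.** Our threshold comes from a random subsample, as in Floyd and Rivest (1975). Our predictor is a variant of penalized synthetic control (Abadie and L'Hour, 2021), and our test is the without-replacement betting martingale of Waudby-Smith and Ramdas (2024). The lower bound uses a change of measure, as is usual for bandits (Kaufmann et al., 2016). That noise separates winners from losers is a theme of smoothed analysis (Beier and Vöcking, 2006) and of anti-concentration for Gaussian maxima (Chernozhukov et al., 2015). The main new ingredient is Theorem 2.

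## 3 How Much of the Benchmark Is Needed?

### 3.1 Problem statement

Let $\mathcal M$ contain $K$ models and $\mathcal X$ contain $N$ items, with scores $r_{x,m}\in[0,1]$. Exhaustive evaluation ranks the models by their totals $S_m=\sum_x r_{x,m}$, with ties broken by index.

A policy $\pi$ is a randomized procedure that reveals scores one at a time, chosen adaptively, and then returns an answer. Let $R_m$ be the set of items on which it evaluates $m$. Its *budget fraction* is
$$\mathrm{frac}(\pi)=\frac1{KN}\,\mathbb E\sum_m|R_m|.$$
We require correctness on every score matrix. The next two assumptions serve only to bound the cost.

**Assumption 1: Random items.** The vectors $(r_{x,m})_{m\in\mathcal M}$ are i.i.d. across items, with an arbitrary unknown law $P$ on $[0,1]^K$.

**Assumption 2: No near-duplicates.** For all $m\ne j$, the standard deviation $d_{mj}$ of $S_m-S_j$ is at least $D:=(\ln K)^{15}$.

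Assumption 2 places no condition on the means. Since $d_{mj}$ grows as $\sqrt N$, it holds for polylogarithmic $N$ whenever the scores carry independent annotation noise of constant variance.

### 3.2 Objective of the policy

A policy is **$(k,\delta)$-faithful** if it returns $k$ models and, on every matrix, each model of rank at most $k$ is returned with probability at least $1-\delta$. We write
$$L=\ln K,\qquad \Lambda=\ln\frac Kk,\qquad \ell=\ln\frac1\delta,\qquad \beta^*=\frac{\ell}{\ell+\Lambda}.$$
Unless stated otherwise, asymptotic notation refers to $\Lambda\to\infty$, uniformly in $K,k,N,P$ and $\delta\in(0,1/2]$.

For a policy that returns a full ranking, we use **weighted Kendall's $\tau_\omega$** (Vigna, 2015). If true rank $i$ has weight $\omega_i$, then
$$1-\tau_\omega=\frac{2\sum_{i<j}\omega_i\omega_j\,\mathbf 1[\text{the models of ranks }i,j\text{ are reversed}]}{\sum_{i<j}\omega_i\omega_j}.$$
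The *loss* of a policy is the supremum of $\mathbb E[1-\tau_\omega]$ over matrices.

### 3.3 Problem hardness

Let $P_0$ make all scores independent fair coins. It satisfies Assumption 2 when $N\ge2D^2$.

**Theorem 1** (Necessary budget, proof in Appendix A): Let $N\ge2D^2$. Under $P_0$, every $(k,\delta)$-faithful policy has $\mathrm{frac}(\pi)\ge(1-o(1))\beta^*$. If also $\delta\to0$, the same bound holds for every policy that returns $k$ models and misses at most $\delta k$ of the top $k$ on average under $P_0$.

### 3.4 Distance from the top

For a function $f$ of an item's score vector, let $\|f\|^2=N\operatorname{Var}_Pf$. Fix a model $m$ and a set $A$ of other models. For a probability vector $\lambda$ on $A$, define the *residual*
$$w_\lambda(x)=r_{x,m}-\sum_{j\in A}\lambda_jr_{x,j}.$$
The *deficit* and the *residual scale* of $m$ are
$$G(m,A)=(k\text{-th largest total in }A)-S_m,$$
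$$\sigma(m,A)=\min_\lambda\Big\{\sqrt{\|w_\lambda\|^2+D}+4L\sum_{j\in A}\lambda_j\sqrt{d_{mj}}\Big\}.\tag{1}$$
Thus $\sigma$ is a regularized distance from $m$ to the convex hull of $A$. Set
$$\varepsilon=\Lambda^{-2},\qquad \zeta=\sqrt{2\Lambda-8\Lambda^{2/3}}.$$

**Theorem 2** (Most models are far behind, proof in Appendix A): Under Assumptions 1 and 2, every $U\subseteq\mathcal M$ with $|U|\ge\varepsilon K$ satisfies
$$\frac1{|U|}\sum_{m\in U}\Pr\big[G(m,U\setminus\{m\})\le\zeta\,\sigma(m,U\setminus\{m\})\big]=O(\varepsilon).$$

The idea is that tilting $P$ along the optimal residual raises $m$ against all other models at once. A tilt that closes a deficit of $\zeta\sigma$ changes probabilities by a factor of about $e^{\zeta^2/2}\ll K/k$. A model that is often this close would therefore lead far more often than its share $k/K$, which few models can do.

## 4 Algorithms

Both algorithms evaluate each model on a prefix of one random queue of items. The common queue used by Zouhar et al. (2026) therefore loses nothing in the worst case, to first order.

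### 4.1 Algorithm: Anchored elimination

If $\Lambda$ is below a sufficiently large absolute constant, or if $N<D^2$, evaluate everything. Otherwise shuffle the items and proceed as follows.

1. **Anchors.** Evaluate a uniformly random set $A$ of $\lceil\varepsilon K\rceil$ models on all items. Let $Z$ be their $k$-th largest total.

2. **Warmup.** Evaluate all models on the first $2n$ items $x_1,\dots,x_{2n}$, where $n=\lceil N/L^2\rceil$. Define
$$\|f\|_*^2=\frac N{2n}\sum_{i=1}^n\big(f(x_{2i-1})-f(x_{2i})\big)^2,\qquad \hat d_{mj}=\|r_{\cdot,m}-r_{\cdot,j}\|_*.$$

3. **Prediction.** For each $m\notin A$, let $\hat\sigma$ and $\hat\lambda$ be the value and a minimizer of the convex program
$$\min_\lambda\Big\{\sqrt{\|w_\lambda\|_*^2+D}+2L\sum_{j\in A}\lambda_j\sqrt{\hat d_{mj}}\Big\}.\tag{2}$$

4. **Elimination.** For each $m\notin A$, let $e_1,\dots,e_{N'}$ be the values of $w_{\hat\lambda}$ on the remaining $N'=N-2n$ items. For $m$ to reach $Z$, their sum must reach the known number
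$$H=Z-\sum_j\hat\lambda_jS_j-\sum_{i\le2n}w_{\hat\lambda}(x_i).$$
Evaluate $m$ for $t=1,\dots,t_{\max}:=\lfloor(1-1/\Lambda)N'\rfloor$. With $n_t=N'-t+1$, compute
$$g_t=\frac{\zeta N'}{\hat\sigma n_t}\Big(\frac{H-\sum_{i<t}e_i}{n_t}-e_t\Big),\qquad W_t=\prod_{i\le t}(1+g_i).\tag{3}$$
Drop $m$ as soon as $W_t\ge1/\delta$.

5. **Completion.** Finish evaluating all models that were not dropped, and return the best $k$ completed models.

**Theorem 3** (Optimality of anchored elimination, proof in Appendix A): Anchored elimination is $(k,\delta)$-faithful. Under Assumptions 1 and 2,
$$\mathrm{frac}(\pi)\le\big(1+O(\Lambda^{-1/3})\big)\,\frac{\ln(1/\delta)}{\ln(K/(k\delta))}.$$

Replacing $\delta$ by $\delta/k$ recovers the whole ordered top $k$, with exact totals, with probability $1-\delta$. A small tolerance removes Assumption 2.

**Corollary 1** (All distributions, proof in Appendix A): For $k=1$, there is a policy that, on every matrix, returns with probability at least $1-\delta$ a model whose average score is within $(\ln K)^{31}/N$ of the best. Under Assumption 1 alone, it has $\mathrm{frac}(\pi)\le(1+o(1))\beta^*$.

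### 4.2 Algorithm: All ranks at once

Given a target fraction $\beta$, we run anchored elimination on the same queue for a geometric grid of values of $k$, with each $\delta$ chosen so that $\beta^*$ is just below $\beta$. The copies drop most models at nearly the same item, so their costs overlap. We rank the completed models by their totals and place the others after them.

**Theorem 4** (One policy for every rank, proof in Appendix A): Fix $\beta\in(0,1)$. For large $K$, there is a policy with $\mathrm{frac}(\pi)\le\beta$ under Assumptions 1 and 2 such that, on every matrix and for every $i$,
$$\Pr[\text{the model of rank }i\text{ is not completed}]\le K^{o(1)}\,(i/K)^{\beta/(1-\beta)}.$$

By Theorem 1, a policy designed for a single cutoff $i=o(K)$ cannot achieve a larger exponent for the top $i$ models.

Let $\mathcal L^*(\beta)$ be the infimum of the loss over policies that have $\mathrm{frac}(\pi)\le\beta$ whenever Assumptions 1 and 2 hold.

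**Theorem 5** (Optimal weighted Kendall's $\tau$, proof in Appendix A): Fix $\alpha\ge0$ and $\beta\in(0,1)$. Let $\omega_i=i^{-\alpha}$, $N\ge2D^2$ and $K\to\infty$.

1. If $\alpha>1$, then
$$\mathcal L^*(\beta)=K^{-\min\{\beta/(1-\beta),\ 2\alpha-2\}+o(1)},$$
and the policy of Theorem 4 attains this rate.
2. If $\alpha\ge1$, any fixed positive loss is attainable with fraction $O(1/\ln K)$.
3. If $\alpha<1$, then $\mathcal L^*(\beta)$ stays bounded away from zero.

The optimal rate is thus attained without knowing $\alpha$. For $\alpha=2$, the main choice of Zouhar et al. (2026), the exponent improves until two thirds of the scores are read and is constant afterwards.

## 5 Case Studies

**Uniform evaluation.** Under $P_0$, evaluate every model on a fixed fraction $\beta<1$ of the items. Measure centered sums in units of $\sqrt N/2$. With probability $1-o(1)$, all observed sums are at most $\sqrt{2\beta L}+1$, while the winning total is at least $\sqrt{2L}-1$. The unread scores of the selected model have variance at most 1 in these units. Hence every selection rule finds the winner with probability $o(1)$. Anchored elimination, with the same budget, errs with probability $K^{-\beta/(1-\beta)+o(1)}$ at most.

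**Models that no paired comparison separates.** Let $\xi_x$ be independent uniform signs, let $b_m=m/K$, and put
$$r_{x,m}=\frac12+\frac14\Big(b_m\xi_x-\frac{b_m^2}{2\sqrt N}\Big),\qquad N\ge16K^2D^2.$$
Assumption 2 holds, and
$$\frac{|S_m-S_j|}{d_{mj}}=\Big|\frac1{\sqrt N}\sum_x\xi_x-\frac{b_m+b_j}2\Big|.$$
With probability at least $3/4$, this is at most 3 for all pairs. Every ratio of paired variance to squared benchmark gap is then at least $N/9$, so bounds that sum such ratios over models give $\Omega(KN)$. Theorem 3 gives $O(KN/\ln K)$ at fixed confidence.

**Neither assumption can be deleted.** Take a binary matrix with equal totals, so that model 1 wins the tie. Changing a zero of any other model to one changes the winner. A $(1,\delta)$-faithful policy must therefore read each such zero with probability at least $1-2\delta$. Matrices with balanced columns rule out a cost bound for every fixed matrix. The law concentrated at zero rules out exact recovery at this cost under Assumption 1 alone.

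## 6 Conclusion

The worst-case share of a benchmark needed to reproduce its winner is asymptotically $\ln(1/\delta)/\ln(K/\delta)$. No choice of means or correlations makes the problem harder than independent coins, provided the models are not near-duplicates.

**Recommendations:** Complete a small random set of models first. Use them both to set the bar and to predict the scores of the others. Stop evaluating a model when the remaining items are unlikely to close its deficit, which can happen long before it loses a paired significance test.

## Limitations

The results are asymptotic in the number of models. The exponent in Assumption 2 is not optimized, and our constants give no useful bound at the size of current translation campaigns. Budgets hold in expectation, all evaluations have equal cost, and annotator drift is not modeled. Our target is the result of exhaustive evaluation, which can differ from the ranking by population means.

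# A Proofs and Formalization Details

Throughout, $\Lambda\le L$ is sufficiently large and $\phi(u)=u/(1-u)$, so that $\phi(\beta^*)=\ell/\Lambda$. We use the following standard facts.

- **Bernstein.** Suppose independent variables each lie within 4 of their mean and have total variance at most $V$. Their sum deviates from its mean in a given direction by more than $\sqrt{2Vt}+4t$ with probability at most $e^{-t}$.
- **Berry–Esseen.** If a sum of i.i.d. variables in $[-1,1]$ has standard deviation $d$, its distribution function is within $O(1/d)$ of the matching normal one.
- **Ville.** A nonnegative supermartingale started at 1 reaches $1/\delta$ with probability at most $\delta$.
- **Binomial estimates.** Let $z(a)=(2a-N)/\sqrt N$. Under $P_0$, $\Pr[z(S_m)\ge t]\le e^{-t^2/2}$ for $t\ge0$. For $v=(2j-h)/\sqrt h$ with $|v|\le\sqrt h/2$, Stirling's formula gives
$$2^{-h}\binom hj=\sqrt{\frac2{\pi h}}\,\exp\Big(-\frac{v^2}2+O\Big(\frac{1+v^4}h\Big)\Big).\tag{4}$$

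## A.1 The lower bound

Work under $P_0$ with $N\ge2D^2$, and fix a policy and a model $m$. Let $\mathcal H$ be generated by the policy's randomness, all scores of the other models, and the revealed scores of $m$. Given $\mathcal H$, the unread scores of $m$ are independent fair coins. Put
$$u=\frac{|R_m|}N,\qquad Y=\frac1{\sqrt N}\sum_{x\in R_m}(2r_{x,m}-1).$$
Optional stopping gives $\mathbb EY=0$ and $\mathbb EY^2=\mathbb Eu\le1$.

Let $z_0=\sqrt{2\Lambda}$, and let $I$ be the set of integers $a$ with $|z(a)-z_0|\le2$. Write $Q_a$ for the law conditioned on $S_m=a$. Its density on $\mathcal H$ is $\Gamma_a=\Pr[S_m=a\mid\mathcal H]/\Pr[S_m=a]$. Set $\Gamma=\min_{a\in I}\Gamma_a$.

**Lemma 1** (Cost of ruling out one model): If $\mathcal D\in\mathcal H$ has probability $1-o(1)$ and $\mathbb E[\Gamma\mathbf 1_{\mathcal D}]\le\delta\le1/2$, then $\mathbb Eu\ge(1-o(1))\beta^*$.

**Proof**: Suppose $u\le1-1/\Lambda$ and $|Y|\le\Lambda$. Apply (4) with $h=N$ and with $h=(1-u)N$. The error terms are $O(\Lambda^7/N)=o(1)$. So, uniformly over $a\in I$ and with $z=z(a)$,
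$$\ln\Gamma_a\ge\frac{z^2}2-\frac{(z-Y)^2}{2(1-u)}-o(1)=-\frac{z^2u-2zY+Y^2}{2(1-u)}-o(1).\tag{5}$$
By passing to subsequences, we may assume that $q=\ell/\Lambda$ converges in $[0,\infty]$.

Case 1 ($\lim q>0$): Fix $0<\beta'<\lim\beta^*$. On the event $\{u\le\beta',\ |Y|\le\Lambda^{1/4}\}$, (5) gives $\ln\Gamma\ge-\Lambda\phi(\beta')-o(\Lambda)$. Its intersection with $\mathcal D$ therefore has probability at most $e^{-\ell+\Lambda\phi(\beta')+o(\Lambda)}=o(1)$. Since $\Pr[|Y|>\Lambda^{1/4}]=o(1)$, we get $\Pr[u\le\beta']=o(1)$. Let $\beta'$ increase to $\lim\beta^*$.

Case 2 ($q\to0$): We may assume $\mathbb Eu\le q$. By Markov's inequality,
$$\mathcal D'=\mathcal D\cap\{u\le\sqrt q,\ Y^2\le\sqrt q\}$$
has probability $1-o(1)$. On $\mathcal D'$, (5) gives
$$\ln\Gamma\ge-(1+o(1))\Lambda u+z_0Y-o(z_0)|Y|-o(1).$$
We have $\mathbb E|Y|\le\sqrt q$. Since $\mathbb EY=0$, Cauchy–Schwarz on the complement of $\mathcal D'$ gives $\mathbb E[Y\mathbf 1_{\mathcal D'}]=o(\sqrt q)$. Also $z_0\sqrt q=\sqrt{2\ell}=O(\ell)$, because $\ell\ge\ln2$. Jensen's inequality now yields
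$$-\ell\ge\ln\Pr[\mathcal D']+\mathbb E[\ln\Gamma\mid\mathcal D']\ge-(1+o(1))\Lambda\,\mathbb Eu-o(\ell).$$
Thus $\mathbb Eu\ge(1-o(1))q$. ■

**Proof of Theorem 1**: Take $\eta=1/\Lambda$ for the first claim and $\eta=1/\min\{\Lambda,\ell\}$ for the second. Define $z_*>0$ by $e^{-z_*^2/2}/z_*=\eta k/K$, so that $z_*=z_0+o(1)$. Let $I'=\{a\in I:z(a)\ge z_*\}$.

Summing (4) gives $\Pr[S_m\in I']=(1+o(1))\eta k/(\sqrt{2\pi}K)$. Totals above $I$ have probability at most $e^{-2z_0}k/K=o(\eta k/K)$. Hence
$$\frac{\eta k}{3K}\le\Pr[S_m\in I']\le\Pr[z(S_m)\ge z_*]\le\frac{\eta k}K.$$

Let $\mathcal D_m\in\mathcal H$ be the event that $m$ is not returned and fewer than $k$ other models have $z(S_j)\ge z_*$. The second condition fails with probability at most $\eta$. Only $k$ models are returned, so all but a fraction $\sqrt{k/K}$ of the models are returned with probability at most $\sqrt{k/K}$. For these models, $\Pr[\mathcal D_m]=1-o(1)$.

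On $\mathcal D_m\cap\{S_m\in I'\}$, the model $m$ is a missed member of the top $k$. For a faithful policy and any $a\in I'$, this gives $\mathbb E[\Gamma\mathbf 1_{\mathcal D_m}]\le Q_a(\mathcal D_m)\le\delta$. Lemma 1, averaged over these models, proves the first claim.

For the second claim, with $\Gamma$ defined separately for each $m$,
$$\delta k\ge\sum_m\Pr[\mathcal D_m,\ S_m\in I']\ge\frac{\eta k}{3K}\sum_m\mathbb E[\Gamma\mathbf 1_{\mathcal D_m}].$$
So all but a fraction $\eta$ of the models satisfy $\mathbb E[\Gamma\mathbf 1_{\mathcal D_m}]\le3\delta/\eta^2=\delta^{1-o(1)}$. Apply Lemma 1 again. ■

## A.2 Most models are far behind

**Proof of Theorem 2**: Abbreviate $G_m=G(m,U\setminus\{m\})$ and $\sigma_m=\sigma(m,U\setminus\{m\})$. Note that $d$ is a metric and that $\varepsilon|U|\ge\varepsilon^2K>k$.

Let $\rho_m$ be the least radius for which the ball $B_m=\{j\in U:d_{mj}\le\rho_m\}$ has at least $\varepsilon|U|$ members. Then $\rho_m\ge D$, and fewer than $\varepsilon|U|$ models of $U$ satisfy $d_{mj}<\rho_m$.

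*Step 1: Very small deficits are rare.* Call $j\in U$ a *near-tie* of $m$ if $d_{mj}\ge\rho_m$ and $|S_m-S_j|\le\varepsilon^2\rho_m$. By Berry–Esseen, each $j$ is a near-tie with probability $O(\varepsilon^2+1/D)=O(\varepsilon^2)$. By Markov's inequality, $m$ has at least $\varepsilon|U|$ near-ties with probability $O(\varepsilon)$.

Suppose that $G_m\le\varepsilon^2\rho_m$ and that at least $3\varepsilon|U|$ models of $U$ rank above $m$. All but $k-1$ of those have totals in $[S_m,S_m+G_m]$. So $m$ has at least $\varepsilon|U|$ near-ties. At most $3\varepsilon|U|+1$ models fail the rank condition, and therefore
$$\frac1{|U|}\sum_{m\in U}\Pr[G_m\le\varepsilon^2\rho_m]=O(\varepsilon).$$
It remains to bound the average probability of $E_m=\{\varepsilon^2\rho_m<G_m\le\zeta\sigma_m\}$.

*Step 2: Every matrix has few leaders.* Keep $d$ and $\rho$ fixed at their values under $P$. In a given matrix, say that $m$ *dominates* $j$ if
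$$S_m-S_j\ge L^{-5}\rho_m-L^2\sqrt{d_{mj}}.$$
Call $m\in U$ a *leader* if it dominates all but at most $k-1$ other models of $U$.

Suppose that $B_m$ and $B_j$ intersect, so that $d_{mj}\le\rho_m+\rho_j$. If $m$ and $j$ dominated each other, adding the two inequalities would give
$$L^{-5}(\rho_m+\rho_j)\le2L^2\sqrt{\rho_m+\rho_j}.$$
This means $\rho_m+\rho_j\le4L^{14}<D$, which is impossible.

So if $c$ leaders have a common point in their balls, every pair of them includes a failure to dominate. Hence $\binom c2\le c(k-1)$, and $c<2k$. Each ball has at least $\varepsilon|U|$ points, so double counting gives
$$\#\{\text{leaders}\}\le2k/\varepsilon.\tag{6}$$

*Step 3: A direction that favors $m$.* Fix $m$, and write $w_j=r_{\cdot,m}-r_{\cdot,j}$ and $\langle f,g\rangle=N\operatorname{Cov}_P(f,g)$. Let $\lambda$ attain (1), and put
$$v=\sqrt{\|w_\lambda\|^2+D},\qquad y=(w_\lambda-\mathbb E_Pw_\lambda)/v.$$
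Then $\mathbb E_Py=0$, $\|y\|\le1$ and $|y|\le2/\sqrt D$.

The $j$-th partial derivative of the objective in (1) is $\langle y,w_j\rangle+4L\sqrt{d_{mj}}$. At a minimum on the simplex, each partial derivative is at least their $\lambda$-average. That average is $\sigma_m-D/v\ge\sigma_m-\sqrt D$. Since $d_{mj}\ge D$,
$$\langle y,w_j\rangle\ge\sigma_m-5L\sqrt{d_{mj}}\qquad\text{for all }j\in U\setminus\{m\}.\tag{7}$$

*Step 4: Tilting makes $m$ a leader.* Let $\theta=\zeta+1\le2\sqrt\Lambda$. Since $|\theta y|\le\varepsilon$, the formula $dQ=(1+\theta y)\,dP$ defines a probability law. Couple $X\sim P$ and $X'\sim Q$ maximally. On $\{X\ne X'\}$, their laws have $P$-densities $\theta y_-$ and $\theta y_+$.

The difference $w_j(X')-w_j(X)$ lies in $[-2,2]$ and has mean $\theta\langle y,w_j\rangle/N$. With $\bar w_j=w_j-\mathbb E_Pw_j$, its second moment is at most
$$2\theta\,\mathbb E_P\big[|y|\,\bar w_j^2\big]\le4\theta\,\mathbb E_P|y\bar w_j|\le4\theta d_{mj}/N.$$

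Use this coupling independently on the $N$ items, and write $S'$ for the tilted totals. Bernstein's deviation at $t=2L$ is $4\sqrt{\theta Ld_{mj}}+8L\le L\sqrt{d_{mj}}$. By (7) and a union bound, with probability at least $1-1/K$, every $j\in U\setminus\{m\}$ satisfies
$$S'_m-S'_j\ \ge\ S_m-S_j+\theta\sigma_m-(5\theta+1)L\sqrt{d_{mj}}\ \ge\ S_m-S_j+\theta\sigma_m-L^2\sqrt{d_{mj}}.$$
On $E_m$, all but at most $k-1$ of these $j$ have $S_m-S_j\ge-\zeta\sigma_m$. Also $(\theta-\zeta)\sigma_m=\sigma_m>\varepsilon^2\rho_m/\zeta\ge L^{-5}\rho_m$. So $m$ is a leader of the tilted matrix, and
$$\Pr[E_m]\le Q^N[m\text{ is a leader}]+1/K.\tag{8}$$

*Step 5: Undoing the tilt.* Let $F=dQ^N/dP^N$ and $t=\Lambda^{-1/3}$. For $|s|\le\varepsilon$, Taylor's theorem gives
$$(1+s)^{1+t}\le1+(1+t)s+\frac{t(1+t)}{2(1-\varepsilon)}s^2.$$
Since $\mathbb E_Py=0$ and $\mathbb E_Py^2\le1/N$,
$$\mathbb E_{Q^N}F^t=\big(\mathbb E_P(1+\theta y)^{1+t}\big)^N\le\exp\frac{t(1+t)\theta^2}{2(1-\varepsilon)}\le e^{t(\Lambda-2\Lambda^{2/3})}.$$
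Markov's inequality gives $Q^N[F>\varepsilon^3e^\Lambda]\le e^{-\Lambda^{1/3}}$. Therefore
$$Q^N[m\text{ is a leader}]\le\varepsilon^3\frac Kk\,P^N[m\text{ is a leader}]+e^{-\Lambda^{1/3}}.$$
Average over $m\in U$. By (6) and $|U|\ge\varepsilon K$, the first term averages to at most $2\varepsilon$. Together with (8) and Step 1, this proves the theorem. ■

## A.3 Anchored elimination

**Lemma 2** (The warmup suffices): Under Assumptions 1 and 2, fix $A$ and $m\notin A$. With probability at least $1-2/K$, we have $\|w_{\hat\lambda}\|\le\hat\sigma\le\sigma(m,A)$.

**Proof**: For $i,j\in A$, the empirical inner product $\langle w_i,w_j\rangle_*$ is $N/n$ times a sum of $n$ independent variables in $[-2,2]$. Each has mean $\langle w_i,w_j\rangle/N$. By Cauchy–Schwarz, each has expected absolute value at most $d_{mi}d_{mj}/N$, and hence second moment at most $2d_{mi}d_{mj}/N$.

Apply Bernstein with $t=3L$ and use $N/n\le L^2$. With probability at least $1-2/K$, all $i,j$ satisfy
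$$|\langle w_i,w_j\rangle_*-\langle w_i,w_j\rangle|\le\sqrt{12L^3d_{mi}d_{mj}}+12L^3\le L^2\sqrt{d_{mi}d_{mj}}.$$
Write $p(\lambda)=L\sum_j\lambda_j\sqrt{d_{mj}}$. Then $\big|\|w_\lambda\|_*^2-\|w_\lambda\|^2\big|\le p(\lambda)^2$ for every $\lambda$. The first terms of (1) and (2) thus differ by at most $p(\lambda)$.

Taking $i=j$ gives $\hat d_{mj}=(1+o(1))d_{mj}$, so the penalty in (2) lies between $p(\lambda)$ and $3p(\lambda)$. The objective in (2) therefore lies between $\|w_\lambda\|$ and the objective in (1). ■

Now fix $m\notin A$ and let $G=Z-S_m$. Let $\mathcal F_t$ be generated by the matrix, the anchors and the first $2n+t$ items of the queue. Let $\bar e_t$ and $v_t$ be the mean and variance of the list $e_t,\dots,e_{N'}$. These are $\mathcal F_{t-1}$-measurable, and they are the conditional mean and variance of $e_t$.

Since $\sum_te_t=H-G$, (3) becomes
$$g_t=\frac{\zeta N'}{\hat\sigma n_t}\Big(\frac G{n_t}+\bar e_t-e_t\Big).\tag{9}$$
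For $t\le t_{\max}$ we have $N'/n_t\le\Lambda$. Also $|G|\le2N'$ and $\hat\sigma\ge\sqrt D$. Hence, on every matrix,
$$|g_t|\le3\zeta\Lambda^2/\sqrt D\le\varepsilon.$$

**Lemma 3** (Time to elimination): Under Assumptions 1 and 2, let $m$ be a uniformly random non-anchor.

1. $\mathbb E|R_m|/N\le(1+O(\Lambda^{-1/3}))\beta^*$.
2. If $\beta^*$ is fixed, then $\Pr[|R_m|>\beta'N]=o(1)$ for each fixed $\beta'\in(\beta^*,1)$.

**Proof**: Given $U=A\cup\{m\}$, the model $m$ is uniform in $U$. By Theorem 2 and Lemma 2, the event
$$\mathcal E=\{G\ge\zeta\hat\sigma,\ \|w_{\hat\lambda}\|\le\hat\sigma\}\in\mathcal F_0$$
has probability $1-O(\varepsilon)$.

We first control $v_t$. Condition only on $A$, $m$ and the warmup scores, and suppose $\|w_{\hat\lambda}\|\le\hat\sigma$. The variables $(e_t-\mathbb Ee_t)^2\in[0,4]$ are then i.i.d., with mean at most $\hat\sigma^2/N$ and variance at most $4\hat\sigma^2/N$. By Kolmogorov's maximal inequality, all their suffix sums are within $\varepsilon\hat\sigma^2$ of their means, except with probability $4/(\varepsilon^2D)=O(\varepsilon)$. In that case,
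$$v_t\le\frac{\hat\sigma^2}N+\frac{\varepsilon\hat\sigma^2}{n_t}\le\Big(1+\frac1\Lambda\Big)\frac{\hat\sigma^2}{N'}\qquad(t\le t_{\max}).\tag{10}$$

Let $T$ be the first $t\ge0$ at which $W_t\ge1/\delta$, or $t=t_{\max}$, or $v_{t+1}$ violates (10). This is a stopping time for $(\mathcal F_t)$, and $\ln W_T\le\ell+\varepsilon$.

Put $c_t=\zeta^2N'/n_t^2$. On $\mathcal E\cap\{t\le T\}$, (9) shows that $g_t$ has conditional mean in $[c_t,\varepsilon]$ and conditional variance at most $(1+1/\Lambda)c_t$. For $|g|\le\varepsilon$ we have $\ln(1+g)\ge g-(\frac12+\varepsilon)g^2$, so
$$\mathbb E[\ln(1+g_t)\mid\mathcal F_{t-1}]\ge(1-\varepsilon)c_t-\Big(\frac12+\varepsilon\Big)\Big(1+\frac1\Lambda\Big)c_t\ge\Big(1-\frac2\Lambda\Big)\frac{c_t}2.$$
Moreover,
$$\sum_{i\le t}\frac1{n_i^2}\ge\frac1{N'+1-t}-\frac1{N'+1}\ge\frac{\phi(t/N)}{N'+1}.$$
Thus on $\mathcal E$, the predictable part of $\ln W_t$ is at least $\Lambda'\phi(t/N)$ for $t\le T$, where
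$$\Lambda'=(1-3/\Lambda)\,\zeta^2/2=(1-O(\Lambda^{-1/3}))\Lambda.$$
Optional stopping and the convexity of $\phi$ give
$$\mathbb E[T/N\mid\mathcal E]\le\frac{\ell+\varepsilon}{\ell+\varepsilon+\Lambda'}\le(1+O(\Lambda^{-1/3}))\beta^*.$$

When (10) holds, either $m$ is dropped at $T$ or $T=t_{\max}$. In both cases $|R_m|\le2n+(1+2/\Lambda)T$. The warmup and the exceptional events add $O(\varepsilon)=O(\beta^*/\Lambda)$ to $\mathbb E|R_m|/N$. This proves part 1.

For part 2, fix $\beta''\in(\beta^*,\beta')$ and let $t'=\lceil\beta''N\rceil<t_{\max}$. On $\mathcal E$, the martingale part of $\ln W_{T\wedge t'}$ has variance at most $\sum_{t\le t'}2c_t=O(\Lambda)$. If $T\ge t'$, that martingale part is at most
$$\ell+\varepsilon-\Lambda'\phi(\beta'')=-\Omega(\Lambda).$$
By Chebyshev's inequality this has probability $O(1/\Lambda)$. Otherwise, if (10) holds, $|R_m|\le2n+t'\le\beta'N$. ■

**Proof of Theorem 3**: Fix a matrix and a model $m$ of rank at most $k$. If $m$ is an anchor, it is completed. Otherwise at most $k-1$ anchors have a larger total, so $G\le0$. By (9), $W_t$ is then a nonnegative supermartingale, and Ville's inequality shows that $m$ is dropped with probability at most $\delta$. Once completed, $m$ is among the best $k$ completed models and is returned.

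The anchors cost a fraction $O(\varepsilon)=O(\beta^*/\Lambda)$. Lemma 3 bounds the rest. ■

**Proof of Corollary 1**: If $\ell>L^2$, evaluate everything, since $\beta^*=1-o(1)$. If $N\le L^{31}$, any model is an acceptable answer.

Otherwise let $b=2D/\sqrt N\le1/2$ and generate independent fair coins $\xi_{x,m}\in\{0,1\}$. Run anchored elimination with error $\delta(1-1/L)$ on the scores $(1-b)r_{x,m}+b\xi_{x,m}$. These satisfy Assumption 2, since differences of totals have variance at least $b^2N/2\ge D^2$. Theorem 3 bounds the cost.

All coin totals are within $L^2\sqrt N$ of $N/2$, except with probability $2Ke^{-2L^4}\le\delta/L$. In that case, the perturbed winner has an original total within $2bL^2\sqrt N/(1-b)\le8DL^2\le L^{31}$ of the best. ■

## A.4 All ranks and weighted Kendall's τ

Write $\gamma=\phi(\beta)$.

**Proof of Theorem 4**: Fix an integer $J>1/\beta$ and let $\gamma_J=\phi(\beta-1/J)$. For $p=0,\dots,J-1$, run anchored elimination on a shared queue with
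$$k_p=\lceil K^{p/J}\rceil,\qquad\delta_p=(k_p/K)^{\gamma_J}.$$
Every copy has $\beta^*=\beta-1/J$. Each model is evaluated on the longest prefix that any copy requests. By part 2 of Lemma 3 and a union bound over the copies, only an expected fraction $o(1)$ of the models receive more than $(\beta-1/(2J))N$ evaluations. So $\mathrm{frac}(\pi)\le\beta$ for large $K$.

For $i\le k_{J-1}$, the least $k_p\ge i$ is at most $2K^{1/J}i$. By the proof of Theorem 3, the model of rank $i$ is left incomplete with probability at most
$$(2K^{1/J}i/K)^{\gamma_J}\le K^{O(1/J)}(i/K)^\gamma.$$
For $i>k_{J-1}$, the left side exceeds 1, so the bound holds trivially. Let $J$ grow sufficiently slowly with $K$. ■

**Proof of Theorem 5**: *Upper bounds.* With completed models placed first, ranks $i<j$ are ordered correctly whenever rank $i$ is completed. For $\alpha>1$, we have $\omega_i\sum_{j>i}\omega_j=O(i^{1-2\alpha})$, and the normalizer of $\tau_\omega$ is $\Theta(1)$. Theorem 4 bounds the loss by
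$$K^{o(1)}\sum_{i\le K}i^{1-2\alpha}(i/K)^\gamma=K^{-\min\{\gamma,\,2\alpha-2\}+o(1)}.$$

For part 2, fix a small $\eta>0$ and use anchored elimination with $k=\lfloor K^{1-\eta}\rfloor$ and $\delta=\eta$. Its fraction is $O(1/\ln K)$. For $\alpha\ge1$, pairs with both ranks beyond $k$ carry at most $\eta^2+o(1)$ of the weight. The loss is therefore at most $2\eta+2\eta^2+o(1)$.

*Lower bound from the bulk.* Consider a policy with $\mathrm{frac}(\pi)\le\beta$ under $P_0$, and let $\mathcal L$ be its loss. Use the notation of Section A.1 with $k=1$. Put $c=(1-\beta)/4$, and call a model *open* if $u\le1-c$ and $Y^2\le1/c$.

By Markov's inequality, the expected fraction of open models is at least $1-\beta/(1-c)-c\ge2c$. By convexity, the expected number of open pairs is $\Omega(K^2)$.

Given everything the policy has seen, the difference of two open totals has mean $O(\sqrt N)$ and standard deviation $\Omega(\sqrt N)$. By Berry–Esseen, each strict sign has probability bounded below. So $\Omega(K^2)$ pairs are reversed in expectation, and each has weight at least $K^{-2\alpha}$.

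For $\alpha>1$, this gives $\mathcal L=\Omega(K^{2-2\alpha})$. For $\alpha<1$, the normalizer is $O(K^{2-2\alpha})$, which proves part 3.

*Lower bound from the top.* Let $\alpha>1$, and choose $m$ with $\mathbb Eu\le\beta$. Pick $a_+,a_-\in I$ with $z(a_+)\ge z_0+1$ and $z(a_-)\le z_0-1$. Let $\mathcal D$ be the event that, among the other models,

- none reaches $a_+$,
- at least one exceeds $a_-$, and
- at most $e^{3z_0}=K^{o(1)}$ reach $a_-$.

The first and third conditions each fail with probability at most $e^{-z_0}$, by the binomial tail bound and Markov's inequality. The second holds with probability $1-o(1)$, because (4) gives $K\Pr[S_j>a_-]\to\infty$ and the totals are independent.

Let $j$ be the best of the other models. On $\mathcal D$, the true ranks of $(m,j)$ are $(1,2)$ under $Q_{a_+}$. Under $Q_{a_-}$, the model $j$ is first and $m$ has rank at most $K^{o(1)}$. In both cases the pair carries a share $K^{-o(1)}$ of the weight. Hence
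$$\mathbb E[\Gamma\mathbf 1_{\mathcal D}]\le Q_{a_+}[\mathcal D,\ m\text{ placed after }j]+Q_{a_-}[\mathcal D,\ m\text{ placed before }j]\le K^{o(1)}\mathcal L.$$

Call the right side $\delta$. If $\delta>1/2$, then $\mathcal L\ge K^{-o(1)}$. Otherwise Lemma 1 gives $\beta\ge(1-o(1))\ell/(\ell+L)$, and so $\ell\le(\gamma+o(1))L$. In both cases $\mathcal L\ge K^{-\gamma-o(1)}$. Combined with the bound from the bulk, this proves part 1. ■
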